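# A Short Proof of the Normal Form for Partitionable Kernels of Hidden Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partitionable kernels are the inner kernels that allow mapping kernels on strings and trees to be computed by dynamic programming. Shin (2013) showed that every partitionable kernel of hidden degree two is a linear combination of a pair of kernels of one of three explicit types. In this paper, we derive this theorem directly from the definition and from one identity: a $2\times2$ matrix of trace zero has a scalar square. The proof needs no case analysis and no normalization of the matrices that define the kernel. It also gives a sharper conclusion, since one of the three types always suffices.

## 1. Introduction

A common way to compare two structured objects is to compare their parts and add up the results. The convolution kernel of Haussler (1999) follows this plan, and so does its extension by Shin & Kuboyama (2008), the mapping kernel

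$$K(x,y)=\sum_{(\boldsymbol x',\boldsymbol y')\in M_{x,y}}\kappa(\boldsymbol x',\boldsymbol y').$$

The sum can have exponentially many terms, so the inner kernel $\kappa$ has to be chosen with computation in mind. Shin (2011) introduced *partitionable* kernels for this purpose. Their *hidden degree* counts the kernels that the resulting recurrence carries along.

Hidden degree one gives the familiar products of character-wise kernels. For hidden degree two, Shin (2013, Theorem 4) found three normal forms, called Types I, II and III. The original proof, which is the only one we know of, manipulates the two matrices $\mathbf Q_1,\mathbf Q_2$ of the recurrence. Three lemmas give their transformation rules, prove them symmetric and make $\mathbf Q_1$ diagonal. Expanding the kernels of length three in two ways then gives polynomial equations in the entries, and solving these leads to four branches. Finally, the explicit coefficients come from the theorem for degree one and from two inductions.

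Is it necessary to determine $\mathbf Q_1$ and $\mathbf Q_2$ at all? We show that it is not. Appending a pair of characters multiplies the vector of kernel values by a $2\times2$ matrix. All of these matrices lie in one plane, and the plane contains the identity $\mathbf I$, because appending nothing changes nothing. It is therefore spanned by $\mathbf I$ and a matrix $\mathbf J$ of trace zero. Since $\mathbf J^2=\beta\mathbf I$, multiplying the matrices out gives exactly the formula of Type II.

The ingredients of this argument are classical. Writing a function of words as a product of matrices is the linear representation of weighted automata theory (Schützenberger, 1961). The same device is used for the Levi-Civita equation $f(uv)=\sum_i g_i(u)h_i(v)$ on monoids (Stetkær, 2013, Theorem 5.2), of which partitionability is a special case. Ebanks (2022) solves the two-term equation over $\mathbb C$ under the hypothesis $f(uv)=f(vu)$. Also, removing the trace is the matrix form of completing the square, the step that identifies the two-dimensional real unital algebras as the complex, dual and split-complex numbers. Our contribution is the short derivation of Shin's theorem from these ideas. We invoke none of the results just mentioned, and we do not need to verify an associative or commutative law for $\mathbf Q_1,\mathbf Q_2$.

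## 2. Partitionable kernels

We recall the definitions of Shin (2011; 2013) in a compact notation.

Let $\Sigma$ be an alphabet, and let $\Gamma=\Sigma\times\Sigma$. We identify a pair $(x_1\dots x_k,\,y_1\dots y_k)$ of strings of equal length with the word $w=a_1\dots a_k\in\Gamma^*$, where $a_\ell=(x_\ell,y_\ell)$. The empty word is denoted by $\emptyset$. An *integral kernel* is then a function $\kappa:\Gamma^*\to\mathbb R$, and Shin's $\kappa^{[k]}$ is its restriction to words of length $k$. A *two-partition* of $w$ is a factorization $w=uv$, in which either factor may be empty.

**Definition 1** *A row vector $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_n)$ of integral kernels is a* partitionable family *if there are real $n\times n$ matrices $\mathbf Q_1,\dots,\mathbf Q_n$ with*

$$\kappa_i(uv)=\boldsymbol\kappa(u)\,\mathbf Q_i\,\boldsymbol\kappa(v)^{\mathsf T}\qquad(u,v\in\Gamma^*,\ i=1,\dots,n).\tag{1}$$

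**Definition 2** *An integral kernel $\kappa$ is* partitionable *if it occurs in such a family. For $\kappa\ne0$, the* hidden degree $\mathrm{hd}(\kappa)$ *is the least size of a family in which it occurs, and $\mathrm{hd}(0)=0$.*

**Example 1** *For $g:\Gamma\to\mathbb R$, let $\kappa_1(a_1\dots a_k)=\sum_\ell g(a_\ell)$ and $\kappa_2=1$. This family is partitionable, because $\kappa_1(uv)=\kappa_1(u)\kappa_2(v)+\kappa_2(u)\kappa_1(v)$ and $\kappa_2(uv)=\kappa_2(u)\kappa_2(v)$.*

## 3. Characterization in hidden degree two

### 3.1. The main theorem

Shin's normal forms are built from two character-wise kernels $f_1,f_2:\Gamma\to\mathbb R$ and, for Types II and III, a real parameter $\beta$. A pair $(\tilde\kappa_1,\tilde\kappa_2)$ is of a given type if

$$\tilde\kappa_i(a_1\dots a_k)=\sum_{\boldsymbol j\in\{1,2\}^k}c_{i:\boldsymbol j}\,f_{j_1}(a_1)\cdots f_{j_k}(a_k)\qquad(k\ge0)\tag{2}$$

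holds with the coefficients of Table 1, and the pair is partitionable with the matrices of Table 2. Taking $k=1$ shows that $f_i=\tilde\kappa_i^{[1]}$.

*Table 1.* The coefficients. Here $m=o_2(\boldsymbol j)$ is the number of entries of $\boldsymbol j$ equal to 2, and $0^0=1$. The polynomials $F_n$ are given by $F_{-1}=0$, $F_0=1$ and $F_n(x)=F_{n-1}(x)+xF_{n-2}(x)$.

| Type | $c_{1:\boldsymbol j}$ | $c_{2:\boldsymbol j}$ |
|---|---|---|
| I | $1$ if $m=0$, otherwise $0$ | $1$ if $m=k$, otherwise $0$ |
| II | $\beta^{m/2}$ if $m$ is even, otherwise $0$ | $\beta^{(m-1)/2}$ if $m$ is odd, otherwise $0$ |
| III | $1$ if $m=0$, otherwise $\beta F_{m-2}(\beta)$ | $F_{m-1}(\beta)$ |

*Table 2.* The associated matrices.

| | Type I | Type II | Type III |
|---|---|---|---|
| $\mathbf Q_1$ | $\begin{bmatrix}1&0\\0&0\end{bmatrix}$ | $\begin{bmatrix}1&0\\0&\beta\end{bmatrix}$ | $\begin{bmatrix}1&0\\0&\beta\end{bmatrix}$ |
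| $\mathbf Q_2$ | $\begin{bmatrix}0&0\\0&1\end{bmatrix}$ | $\begin{bmatrix}0&1\\1&0\end{bmatrix}$ | $\begin{bmatrix}0&1\\1&1\end{bmatrix}$ |

**Theorem 1** *Every partitionable kernel $\kappa$ with $\mathrm{hd}(\kappa)=2$ is a linear combination of a pair $(\tilde\kappa_1,\tilde\kappa_2)$ of Type I, II or III. Moreover, the pair can always be chosen to be of Type II.*

The first assertion is Theorem 4 of Shin (2013). We prove the second, which implies it.

### 3.2. Preliminaries

The only preparation is to read the Type II entries of the tables as a matrix product.

**Lemma 1** *Let $\mathbf J\neq0$ be a real $2\times2$ matrix of trace zero. Then $\mathbf J^2=\beta\mathbf I$ for some $\beta\in\mathbb R$. For any $f_1,f_2:\Gamma\to\mathbb R$, we have*

$$\prod_{\ell=1}^k\bigl(f_1(a_\ell)\mathbf I+f_2(a_\ell)\mathbf J\bigr)=\tilde\kappa_1(w)\,\mathbf I+\tilde\kappa_2(w)\,\mathbf J\qquad(w=a_1\dots a_k),\tag{3}$$

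*where $(\tilde\kappa_1,\tilde\kappa_2)$ is a pair of Type II with parameter $\beta$.*

*Proof.* The square of $\mathbf J=\begin{bmatrix}p&q\\r&-p\end{bmatrix}$ is $\beta\mathbf I$ with $\beta=p^2+qr$. When the product is multiplied out, the term indexed by $\boldsymbol j$ is $f_{j_1}(a_1)\cdots f_{j_k}(a_k)\mathbf J^m$ with $m=o_2(\boldsymbol j)$. The power $\mathbf J^m$ equals $\beta^{m/2}\mathbf I$ for even $m$ and $\beta^{(m-1)/2}\mathbf J$ for odd $m$. This gives Formula (3) with the coefficients of Table 1.

The product for $uv$ is the product for $u$ times the product for $v$. Since $\mathbf I$ and $\mathbf J$ are linearly independent, it follows that

$$\begin{aligned}
\tilde\kappa_1(uv)&=\tilde\kappa_1(u)\tilde\kappa_1(v)+\beta\,\tilde\kappa_2(u)\tilde\kappa_2(v),\\
\tilde\kappa_2(uv)&=\tilde\kappa_1(u)\tilde\kappa_2(v)+\tilde\kappa_2(u)\tilde\kappa_1(v),
\end{aligned}$$

which is Table 2. □

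### 3.3. A proof of Theorem 1

Take a partitionable family $\boldsymbol\kappa=(\kappa_1,\kappa_2)$, ordered so that $\kappa_1=\kappa$. Let $\mathbf A_j$ be the matrix whose $i$-th column is the $j$-th column of $\mathbf Q_i$. Formula (1) then reads

$$\boldsymbol\kappa(uv)=\boldsymbol\kappa(u)\,\mathbf M(v),\qquad\text{where}\quad\mathbf M(v)=\kappa_1(v)\mathbf A_1+\kappa_2(v)\mathbf A_2.\tag{4}$$

The vectors $\boldsymbol\kappa(u)$, $u\in\Gamma^*$, span $\mathbb R^2$. Otherwise, since $\kappa\ne0$, we would have $\kappa_2=t\kappa$ for some $t\in\mathbb R$. Formula (1) would then give $\kappa(uv)=c\,\kappa(u)\kappa(v)$ for a constant $c$, and hence $\mathrm{hd}(\kappa)=1$.

Taking $v=\emptyset$ in Formula (4) therefore gives $\mathbf M(\emptyset)=\mathbf I$. Thus the span of $\mathbf A_1$ and $\mathbf A_2$ contains $\mathbf I$, and so it lies in $\mathbb R\mathbf I+\mathbb R\mathbf J$ for some non-scalar matrix $\mathbf J$. After subtracting a multiple of $\mathbf I$, we may assume that $\mathbf J$ has trace zero.

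For $a\in\Gamma$, write $\mathbf M(a)=f_1(a)\mathbf I+f_2(a)\mathbf J$. Applying Formula (4) to $w=a_1\dots a_k$ one letter at a time, and then Lemma 1, we obtain

$$\boldsymbol\kappa(w)=\boldsymbol\kappa(\emptyset)\,\mathbf M(a_1)\cdots\mathbf M(a_k)=\tilde\kappa_1(w)\,\boldsymbol\kappa(\emptyset)+\tilde\kappa_2(w)\,\boldsymbol\kappa(\emptyset)\mathbf J\tag{5}$$

with $(\tilde\kappa_1,\tilde\kappa_2)$ of Type II. The first coordinate of Formula (5) expresses $\kappa$ as a linear combination of $\tilde\kappa_1$ and $\tilde\kappa_2$. □

## 4. How to use the normal form

Nothing in this section or in the appendix is needed for Theorem 1.

### 4.1. Finding the pair

The proof is constructive. The matrices $\mathbf A_1,\mathbf A_2$ determine a choice of $\mathbf J$, the parameter is $\beta=-\det\mathbf J$, and Formula (5) supplies the two coefficients. In Example 1 with $g\neq0$, we find

$$\mathbf M(a)=\begin{bmatrix}1&0\\g(a)&1\end{bmatrix},\qquad\mathbf J=\begin{bmatrix}0&0\\1&0\end{bmatrix},$$

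so that $\beta=0$, $f_1=1$, $f_2=g$ and $\kappa_1=\tilde\kappa_2$. This agrees with Example 3 of Shin (2013).

In general, Formula (5) places the linearly independent kernels $\kappa_1,\kappa_2$ in the span of $\tilde\kappa_1,\tilde\kappa_2$. Hence, as in the original proof, the normal form is an invertible linear transform of the given family.

### 4.2. Choosing a type

Appendix A verifies the following conversions, each of which is reversible.

| Given pair $(\tilde\kappa_1,\tilde\kappa_2)$ | Pair of Type II | Its parameter |
|---|---|---|
| Type I | $\bigl(\tfrac12(\tilde\kappa_1+\tilde\kappa_2),\ \tfrac12(\tilde\kappa_1-\tilde\kappa_2)\bigr)$ | $1$ |
| Type III with parameter $\beta$ | $\bigl(\tilde\kappa_1+\tfrac12\tilde\kappa_2,\ \tilde\kappa_2\bigr)$ | $\beta+\tfrac14$ |

These conversions change the character-wise kernels. The three types can therefore still give different candidates when $f_1$ and $f_2$ are fixed before tuning, as they are in Shin (2013, Section 4). Neither the original theorem nor Theorem 1 asserts that $f_1$ and $f_2$ are positive definite.

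## 5. Future work

Formula (4) has an analogue for families of any size. For hidden degree three, however, there is room for two matrices besides $\mathbf I$, and our argument does not force them to commute. Extending this approach to the degree-three problem raised by Shin (2013) would require control of their products.

## Appendix A. Types I and III as matrix products

For completeness, we derive the remaining entries of Tables 1 and 2 and the conversions of Section 4.2. For each type, we choose linearly independent matrices $\mathbf E_1,\mathbf E_2$ and write

$$\prod_{\ell=1}^k\bigl(f_1(a_\ell)\mathbf E_1+f_2(a_\ell)\mathbf E_2\bigr)=\tilde\kappa_1(w)\mathbf E_1+\tilde\kappa_2(w)\mathbf E_2.\tag{6}$$

As in Lemma 1, $c_{i:\boldsymbol j}$ is the coefficient of $\mathbf E_i$ in $\mathbf E_{j_1}\cdots\mathbf E_{j_k}$, and the $(r,s)$ entry of $\mathbf Q_i$ is the coefficient of $\mathbf E_i$ in $\mathbf E_r\mathbf E_s$.

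**Type I.** Take $\mathbf E_1=\mathrm{diag}(1,0)$ and $\mathbf E_2=\mathrm{diag}(0,1)$. Both tables follow from $\mathbf E_i^2=\mathbf E_i$, $\mathbf E_1\mathbf E_2=\mathbf E_2\mathbf E_1=0$ and $\mathbf E_1+\mathbf E_2=\mathbf I$. The matrix $\mathbf J=\mathbf E_1-\mathbf E_2$ has trace zero and square $\mathbf I$.

**Type III.** Take $\mathbf E_1=\mathbf I$ and $\mathbf E_2=\begin{bmatrix}0&1\\\beta&1\end{bmatrix}$. The identity $\mathbf E_2^2=\beta\mathbf I+\mathbf E_2$ gives Table 2. Table 1 follows from $\mathbf E_2^0=\mathbf I$ and

$$\mathbf E_2^m=\beta F_{m-2}(\beta)\,\mathbf I+F_{m-1}(\beta)\,\mathbf E_2\qquad(m\ge1).$$

This formula holds for $m=1$, and multiplying it by $\mathbf E_2$ gives the formula for $m+1$ by the recurrence for $F_m$. The matrix $\mathbf J=\mathbf E_2-\tfrac12\mathbf I$ has trace zero and square $(\beta+\tfrac14)\mathbf I$.

For both types, rewriting Formula (6) in the basis $\mathbf I,\mathbf J$ turns it into Formula (3). This change of basis is the conversion stated in Section 4.2.
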